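\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}

\title{Stability of Quantum Query Algorithms to Noisy Inputs\\ and Optimal Small-Error Formula Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum query algorithms are often run on input bits that are themselves computed by bounded-error subroutines. This noise is known to cost only a constant factor when the final error is constant, but existing constructions pay a further factor $\log(1/\epsilon)$ to reach error $\epsilon$. This paper shows that the price of small error is additive. We prove that any algorithm with $K$ exact queries can be reproduced to accuracy $\epsilon$ with $O(K+\log(1/\epsilon))$ noisy queries, and that the resulting bound is optimal for every nonconstant function. The analysis treats the whole algorithm as one filter over a chain of noncommuting operators, whose expected output converges geometrically once its shifts are dropped at random. As a consequence, every read-once formula on $n$ variables has $\epsilon$-error quantum query complexity $\Theta(\sqrt{n\log(1/\epsilon)})$ for $2^{-n}\le\epsilon\le1/3$. The same expression gives the $\epsilon$-error quantum communication complexity of set disjointness.
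\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Quantum query algorithms give provable speedups for search, formula evaluation \cite{Reichardt}, and two-party communication \cite{BCW,AA}. They are usually built in layers, so that the bits read by one algorithm are produced by another one that errs with constant probability. Majority voting protects $K$ such calls with $O(K\log(K/\epsilon))$ runs of the subroutine, where $\epsilon$ is the final error. A classical algorithm cannot avoid a product of this kind: the OR of $n$ noisy bits takes $\Theta(n\log(1/\epsilon))$ queries \cite{FRPU}.

For constant $\epsilon$, the quantum picture is complete. The work in \cite{HMW} searched $n$ noisy bits with $O(\sqrt n)$ queries. The authors of \cite{BNRW} recovered all $n$ bits with $O(n)$ queries and asked whether robustness to noise ever costs more than a constant factor. The purifiers of \cite{BJY,BJ} show that it does not. For formulas of size $s$, a line of work ending in \cite{Reichardt} reached the optimal $O(\sqrt s)$ queries. In each case, error $\epsilon$ is obtained by repeating the algorithm $O(\log(1/\epsilon))$ times.

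Repetition can be wasteful. The work in \cite{BCWZ} proved that the OR of $n$ \emph{exact} bits has $\epsilon$-error complexity $\Theta(\sqrt{n\log(1/\epsilon)})$, and \cite{deWolf} extended this to symmetric functions. These algorithms use exact amplitude amplification, which needs a noiseless oracle. For polynomials, Sherstov \cite{Sherstov} showed that noise can be tolerated to accuracy $\epsilon$ by raising the degree from $d$ to $O(d+\log(1/\epsilon))$. However, a low-degree polynomial need not yield an algorithm of comparable cost \cite{Ambainis}. Recently, additive dependence on precision was obtained for time-dependent Hamiltonian simulation by combining runs of a transducer of different lengths \cite{CGWZ}, and products of $K$ projectors were implemented with $O(\sqrt{K\log(1/\epsilon)})$ exact reflections \cite{FRQSP}.

These results leave open whether Sherstov's additive bound holds for quantum algorithms, and whether the small-error speedup of search extends to arbitrary formulas. The gaps are polynomial. The best bound we know for searching $n$ noisy bits with error $2^{-n}$ is $O(n^{3/2})$. For a general read-once formula and error $2^{-\sqrt n}$, repetition is no better than reading the whole input.

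We answer both questions affirmatively, which turns these two bounds into $\Theta(n)$ and $\Theta(n^{3/4})$. Part of our argument resembles the analysis of graph filters under random link losses by Gao, Isufi, and Ribeiro \cite{GIR}. They give each operator in a chain its own frequency variable, and they control the resulting multivariate response by a telescoping identity that requires no commutativity. We treat the chain of oracle calls as one filter, so that the error is reduced once for the whole chain and never for an individual call. Random losses, which are the perturbation in \cite{GIR}, are here the means of reducing it. We make three contributions.

\begin{enumerate}[(i)]
\item \emph{Stability of query filters (Section \ref{sec:filters})}: We replace each call by a filter, which is a form of the purifier of \cite{BJ}, and bound the response of the chain for complex arguments. If shifts are dropped with probability $1/2$, the expected output converges geometrically to the noiseless one after $O(K)$ attempts [Thm.~\ref{thm:filter}].

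\item \emph{Stability of query algorithms (Section \ref{sec:algorithms})}: We realize this expectation by a unitary circuit with $O(K+\log(1/\epsilon))$ noisy queries [Thm.~\ref{thm:main}]. This determines the noisy complexity of every function in terms of its noiseless complexity [Cor.~\ref{cor:tight}].

\item \emph{Optimal small-error bounds (Section \ref{sec:applications})}: We determine the $\epsilon$-error complexity of every read-once formula [Thm.~\ref{thm:formula}] and of set disjointness [Thm.~\ref{thm:disj}].
\end{enumerate}

Section \ref{sec:conclusions} concludes, and the appendices contain the proofs. Throughout, $0<\epsilon\le 1/3$, $L=\log_2(1/\epsilon)$, and all implied constants are absolute.

\section{Noisy Inputs in Quantum Query Algorithms}\label{sec:model}

Consider an input $x\in\{0,1\}^n$ and add a dummy bit $x_0=0$. A query algorithm acts on a finite-dimensional space $\cH=\mathbb{C}^{n+1}\otimes\mathcal W$ formed by an index register and a workspace. An algorithm with $K\ge1$ queries is a unitary
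\begin{equation}\label{eq:algorithm}
\mb A_x=\mb V_K\mb O_x\mb V_{K-1}\cdots\mb V_1\mb O_x\mb V_0,
\qquad
\mb O_x=\sum_{i=0}^n(-1)^{x_i}\ket i\bra i\otimes\mb I,
\end{equation}
where the unitaries $\mb V_k$ do not depend on $x$. For a possibly partial function $f$ with any finite range, $Q_\epsilon(f)$ is the least number of queries needed to compute $f$ with error probability at most $\epsilon$. We model noise as in \cite{HMW,BNRW}.

\begin{definition}[Noisy oracle]\label{def:noisy}
A noisy oracle for $x$ is a family of unitaries $\mb U_1,\ldots,\mb U_n$ on a register $\cZ$ of qubits such that measuring the first qubit of $\mb U_i\ket0$ gives $x_i$ with probability at least $2/3$. With $\mb U_0=\mb I$, a noisy query is one application of $\mb U=\sum_i\ket i\bra i\otimes\mb U_i$ or of its inverse.
\end{definition}

\noindent The error probabilities are unknown and may differ from bit to bit. We write $\widetilde Q_\epsilon(f)$ for the least number of noisy queries that suffices, whatever the size of $\cZ$, to compute $f$ with error at most $\epsilon$ from every noisy oracle.

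Let $\mb Z$ be the phase flip of the first qubit of $\cZ$. Two noisy queries implement the reflection $\mb R=\mb U^\dagger\mb Z\mb U=\sum_i\ket i\bra i\otimes\mb R_i$. They also implement its controlled version, since only $\mb Z$ needs a control. The numbers $a_i=\bra0\mb R_i\ket0$ satisfy
\begin{equation}\label{eq:gap}
1/3\le|a_i|\le1,\qquad \sgn(a_i)=(-1)^{x_i}.
\end{equation}
Thus, the $a_i$ play the role of frequencies, and an exact query is the ideal filter that maps each frequency to its sign.

\begin{remark}\normalfont
The noise in Def.~\ref{def:noisy} is that of a subroutine which can be run backwards. It differs from an oracle that fails irreversibly, for which even the speedup of search disappears \cite{RS}. The random losses used below are part of our construction and are averaged coherently.
\end{remark}

\section{Stability of Query Filters}\label{sec:filters}

Approximating the sign in \eqref{eq:gap} separately in every call multiplies the cost by $L$. We use instead a filter with infinite impulse response and exactly the right steady-state gain. We connect $K$ copies of it and truncate only the response of the complete chain.

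\subsection{Frequency Response over a Chain of Oracle Calls}

The unitaries in \eqref{eq:algorithm} change the eigenbasis between calls. Following \cite{GIR}, we assign a separate variable to each call.

\begin{definition}[Generalized frequency response]
The generalized frequency response of the algorithm \eqref{eq:algorithm} is the multilinear function
\begin{equation}
h(\bL_1,\ldots,\bL_K)=\mb V_K\bL_K\mb V_{K-1}\cdots\mb V_1\bL_1\mb V_0
\end{equation}
of $K$ operators on $\cH$.
\end{definition}

\noindent The Lipschitz gradient identity of \cite[Lemma 1]{GIR} carries over to this function and gives the next estimate.

\begin{lemma}\label{lem:gradient}
If $\|\bL_k-\mb O_x\|\le\delta$ for all $k$, then $\|h(\bL_1,\ldots,\bL_K)-\mb A_x\|\le(1+\delta)^K-1$.
\end{lemma}
\begin{proof}See \ref{app:lemmas}.\end{proof}

We next define the filter that replaces one call. It runs over a half-line graph and is, up to conventions, the purifier of Belovs and Jeffery \cite{BJ}.

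\begin{definition}[Lattice filter]\label{def:lattice}
Add to $\cH\otimes\cZ$ a site register with values $j=0,1,2,\ldots$. The shift operator $\mb S$ first applies $(-1)^j\mb R$ at site $j$ and then exchanges, for every $m\ge0$,
\begin{enumerate}[(a)]
\item sites $2m$ and $2m+1$ on the subspace where $\cZ$ is orthogonal to $\ket0$;
\item sites $2m+1$ and $2m+2$ on the subspace where $\cZ$ is in state $\ket0$.
\end{enumerate}
The port is the range of the isometry $\mb J\psi=\ket{j=0}\otimes\psi\otimes\ket0$. Starting from $\mb m_{-1}=0$, the filter maps inputs $\mb u_t\in\cH$ to outputs $\mb y_t\in\cH$ by
\begin{equation}\label{eq:lattice}
\mb y_t=\mb J^\dagger\mb S\mb m_{t-1},\qquad
\mb m_t=\mb S\mb m_{t-1}-\mb J\mb y_t+\mb J\mb u_t,\qquad t\ge0.
\end{equation}
\end{definition}

\noindent In words, each step applies the unitary $\mb S$, removes the content of the port, and puts the next input in its place. The filter is linear and time invariant. Hence it has a response $\mb G(z)$ with $\sum_t\mb y_tz^t=\mb G(z)\sum_t\mb u_tz^t$. We study this response on the domain
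\[
\mathcal D=\{z:|z|<1\}\cup\{z:|z-1|<1/4\}.
\]

\begin{lemma}\label{lem:lattice}
For every noisy oracle for $x$, the response $\mb G$ extends analytically to $\mathcal D$. It satisfies $\|\mb G(z)\|\le1$ for $|z|<1$, and
\begin{equation}\label{eq:lipschitz}
\|\mb G(z)-\mb O_x\|\le7|z-1|\qquad\text{for }|z-1|<1/4.
\end{equation}
\end{lemma}
\begin{proof}See \ref{app:lemmas}.\end{proof}

For $0<p<1$, the operator $\mb G(p)$ is the steady-state gain when $\mb S$ is replaced by $p\mb S$, the mean of a shift that is erased with probability $1-p$. So \eqref{eq:lipschitz} is the counterpart of the integral Lipschitz estimate in \cite[Example 1]{GIR}. What matters here is that it also holds for complex $p$ outside the unit disk.

Now connect $K$ lattice filters in series. The input passes through $\mb V_0$, and the output of the $k$th filter passes through $\mb V_k$. We call the result the \emph{query filter}. Its response is
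\begin{equation}\label{eq:chain}
\bPhi(z)=h\big(\mb G(z),\ldots,\mb G(z)\big)=\sum_{t\ge0}\bPhi_tz^t,
\end{equation}
where the series is valid for $|z|<1$. By Lemma \ref{lem:lattice}, $\bPhi$ is analytic on $\mathcal D$ and $\bPhi(1)=\mb A_x$ exactly.

\subsection{Random Losses on Query Filters}

Under the constant input $\mb u_t=\psi$, the query filter outputs $\mb Y_t\psi$ at time $t$, where $\mb Y_t=\bPhi_0+\cdots+\bPhi_t$. We sample its shifts in analogy with the random edge sampling used in \cite{GIR}, except that a lost shift leaves the state in place.

\begin{definition}[Random shift sampling]
After step $0$, the filter makes $M$ attempts to advance. Each attempt succeeds independently with probability $1/2$, and otherwise the state and the output are held. The expected output operator is
\begin{equation}\label{eq:euler}
\overline{\mb Y}_M=\sum_{t=0}^M\binom Mt2^{-M}\,\mb Y_t.
\end{equation}
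\end{definition}

\noindent The average \eqref{eq:euler} is the classical Euler mean \cite{Hardy} of the series $\sum_t\bPhi_t$.

\begin{theorem}\label{thm:filter}
Consider the query filter of a $K$-query algorithm $\mb A_x$. For every noisy oracle for $x$ and every $M\ge0$,
\begin{equation}
\|\overline{\mb Y}_M-\mb A_x\|\le201\,e^{K-M/201}.
\end{equation}
\end{theorem}
\begin{proof}See \ref{app:filter}.\end{proof}

Theorem \ref{thm:filter} shows that the length of the chain delays convergence by $O(K)$ attempts and does not affect its rate. The following example explains why the losses help.

\textbf{Example 1.} For a frequency $a_i=1/\sqrt2$, equation \eqref{eq:quadratic} below gives the scalar response
\[
g(z)=\frac{z^2-1+\sqrt{1+z^4}}{\sqrt2\,z}.
\]
It has $g(1)=1$, but it also has four branch points on the unit circle, and its nonzero coefficients decay only like $t^{-3/2}$. Random losses replace $z$ by $w/(2-w)$. This map sends the closed unit disk to a smaller disk that touches the unit circle only at $z=1$. It keeps the gain and avoids the branch points.

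\section{Stability of Quantum Query Algorithms}\label{sec:algorithms}

The expectation \eqref{eq:euler} is an average of amplitudes, so it cannot be obtained by tossing classical coins. We produce it by interference. As in the composition of transducers \cite{BJY}, the $K$ lattice filters occupy orthogonal subspaces, and one application of $\mb R$ advances all of them. The input is spread evenly over time slots, and the output slots are recombined with weights derived from \eqref{eq:euler}.

\begin{theorem}\label{thm:main}
Consider a $K$-query algorithm $\mb A_x$ and let $N=\lceil201(K+\ln(2010/\epsilon^2))\rceil$. There is a unitary circuit $\widetilde{\mb A}$ with
\begin{equation}\label{eq:cost}
12N=O\big(K+\log(1/\epsilon)\big)
\end{equation}
noisy queries such that, for every $x$, every noisy oracle for $x$, and every unit vector $\psi\in\cH$,
\begin{equation}
\big\|\widetilde{\mb A}(\psi\otimes\ket0)-(\mb A_x\psi)\otimes\ket0\big\|\le\epsilon.
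\end{equation}
Here $\ket0$ is the all-zero state of the auxiliary registers.
\end{theorem}
\begin{proof}See \ref{app:main}.\end{proof}

Theorem \ref{thm:main} reproduces the output state and returns the auxiliary registers clean, so it covers sampling and state preparation as well as functions. We have not optimized the constants. The cost \eqref{eq:cost} is the sum of two terms:
\begin{enumerate}[(1)]
\item The term $K$ reflects the length of the chain. It offsets the growth of the response outside the unit disk [cf.\ Lemma \ref{lem:gradient}].
\item The term $\log(1/\epsilon)$ reflects the accuracy. Its coefficient depends only on the domain $\mathcal D$, which is the same for one call and for $K$ calls.
\end{enumerate}
Both terms are necessary for every nonconstant function.

\begin{corollary}\label{cor:tight}
Every nonconstant, possibly partial, function $f$ satisfies
\begin{equation}
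\widetilde Q_\epsilon(f)=\Theta\big(Q_\epsilon(f)+\log(1/\epsilon)\big).
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:compose}
Let $f_1,\ldots,f_n$ be Boolean functions of a common input with $Q_{1/3}(f_i)\le T$. For any function $F$ defined on their joint values,
\begin{equation}
Q_\epsilon\big(F(f_1,\ldots,f_n)\big)=O\big((Q_\epsilon(F)+\log(1/\epsilon))\,T\big).
\end{equation}
\end{corollary}
\begin{proof}See \ref{app:corollaries} for both corollaries.\end{proof}

Together with \cite{BCWZ}, Corollary \ref{cor:tight} shows that search on $n$ noisy bits takes $\Theta(\sqrt{nL}+L)$ queries. Corollary \ref{cor:compose} shows that $k$ instances of a Boolean function $f$ can all be solved with $O(kQ_{1/3}(f))$ queries and \emph{failure} probability $2^{-k}$. This complements the strong direct product theorem \cite{LR}, by which a small constant fraction of that budget leaves only an exponentially small \emph{success} probability.

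\section{Applications}\label{sec:applications}

We apply these results to formula evaluation (Section \ref{sec:formula}) and set disjointness (Section \ref{sec:disj}). Neither problem has noisy inputs. The noise arises because we cut the instance into $O(L)$ pieces and solve each piece with constant error.

\subsection{Formula Evaluation}\label{sec:formula}

A formula is a binary tree with AND and OR gates at its internal nodes and variables or their negations at its leaves. Its size is the number of leaves. It is read-once if each variable appears exactly once.

\begin{theorem}\label{thm:formula}
If $f$ has a formula of size $s$, then $Q_\epsilon(f)=O(\sqrt{s\log(1/\epsilon)})$. If $f$ is any read-once formula on $n$ variables, then
\begin{equation}
Q_\epsilon(f)=\Theta\Big(\min\big\{n,\sqrt{n\log(1/\epsilon)}\big\}\Big).
\end{equation}
\end{theorem}
\begin{proof}See \ref{app:formula}.\end{proof}

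Theorem \ref{thm:formula} extends both the bound of \cite{BCWZ} for OR and the bound of \cite{Reichardt} for constant error. The depth and the shape of the tree play no role, and a quantum speedup remains for every error $2^{-o(n)}$.

\subsection{Set Disjointness}\label{sec:disj}

Alice and Bob hold subsets of $\{1,\ldots,n\}$ and exchange qubits to decide whether these intersect. Repeating the protocol of \cite{AA} takes $O(\sqrt n\,L)$ qubits, while combining \cite{BCW} with \cite{BCWZ} takes $O(\sqrt{nL}\log n)$ qubits. The query filter has a distributed implementation in which the parties never transmit the index of a piece.

\begin{theorem}\label{thm:disj}
Suppose that each of $K$ Boolean functions of the two inputs has a protocol with error $1/3$, at most $c\ge1$ qubits of communication, and no prior entanglement. Then all $K$ values can be computed with total error $\epsilon$ using $O((K+\log(1/\epsilon))c)$ qubits. The $\epsilon$-error quantum communication complexity of set disjointness is $\Theta(\min\{n,\sqrt{n\log(1/\epsilon)}\})$.
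\end{theorem}
\begin{proof}See \ref{app:disj}.\end{proof}

\noindent The lower bound follows from known results. The matching protocol is the new part.

\section{Conclusions}\label{sec:conclusions}

We determined how the query cost of noisy inputs depends on the target error. We first bounded the response of a chain of oracle calls and showed that random losses make its expected output converge at a rate independent of the length of the chain. We then turned this expectation into a circuit whose cost is additive in $\log(1/\epsilon)$. This gave tight bounds for every function with noisy inputs, for every read-once formula, and for set disjointness. Our bounds count queries and communicated qubits only. Future work could address the number of other gates, as well as element distinctness, whose small-error approximate degree is known \cite{ST}.

\appendix

\section{Proofs of Lemmas 1 and 2}\label{app:lemmas}

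\begin{proof}[Proof of Lemma \ref{lem:gradient}]
Changing one argument at a time gives
\[
h(\bL_1,\ldots,\bL_K)-\mb A_x=\sum_{k=1}^Kh(\bL_1,\ldots,\bL_{k-1},\bL_k-\mb O_x,\mb O_x,\ldots,\mb O_x).
\]
The $k$th term has norm at most $\delta(1+\delta)^{k-1}$, and these bounds sum to $(1+\delta)^K-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lattice}]
The shift $\mb S$ preserves the index and does not act on the workspace. We may therefore fix an index $i$ and omit $\cH$ from the notation. Put $a=a_i$ and $b=\sqrt{1-a^2}$. The response on this index is a scalar series, and it suffices to prove the claims for that series with $\sgn(a)$ in place of $\mb O_x$.

\textbf{Equation for the response.} Let $g$ be the unique formal power series with
\begin{equation}\label{eq:quadratic}
g=az+z^2g-azg^2.
\end{equation}
Its coefficients are determined recursively, and $g(0)=0$. We claim that $g$ is the response. If $b=0$, then $\mb R_i\ket0=a\ket0$ and the response is $az$, which solves \eqref{eq:quadratic}.

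If $b>0$, there is a unit vector $\ket e\perp\ket0$ with $\mb R_i\ket0=a\ket0+b\ket e$. Since $\mb R_i^2=\mb I$, we also have $\mb R_i\ket e=b\ket0-a\ket e$. Define
\[
(\mb r_j,\mb l_j)=
\begin{cases}
(\ket j\ket0,\ \ket j\ket e)&\text{for even }j,\\
(\ket j\ket e,\ \ket j\ket0)&\text{for odd }j.
\end{cases}
\]
The exchange in Def.~\ref{def:lattice} fixes $\mb r_0$ and swaps $\mb l_j$ with $\mb r_{j+1}$. With $b_j=(-1)^jb$ and the convention $\mb l_{-1}=\mb r_0$, we obtain
\[
\mb S\mb r_j=a\,\mb l_{j-1}+b_j\mb r_{j+1},\qquad
\mb S\mb l_j=b_j\mb l_{j-1}-a\,\mb r_{j+1}.
\]
Feed a unit impulse at time $0$. Write $\sum_t\mb m_tz^t=\sum_{j\ge0}(\alpha_j\mb r_j+\beta_j\mb l_j)$, and let $\beta_{-1}$ be the output series. Then \eqref{eq:lattice} is equivalent to $\alpha_0=1$ and
\begin{equation}\label{eq:system}
\beta_{j-1}=z(a\alpha_j+b_j\beta_j),\qquad
\alpha_{j+1}=z(b_j\alpha_j-a\beta_j),\qquad j\ge0.
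\end{equation}
Set $\alpha_{j+1}=zb_j\alpha_j/(1+azg)$ and $\beta_{j-1}=g\alpha_j$. The second equation in \eqref{eq:system} holds by construction. The first follows from $g=z(a+zg)/(1+azg)$, which is \eqref{eq:quadratic}. Since $z^j$ divides $\alpha_j$, this defines a formal solution of \eqref{eq:lattice}. That recursion has only one solution, so the response is $\beta_{-1}=g$.

\textbf{Inside the unit disk.} As $\mb S$ is unitary, $\|\mb m_t\|^2+\|\mb y_t\|^2=\|\mb m_{t-1}\|^2+\|\mb u_t\|^2$. Hence the coefficients of $g$ have modulus at most one, and $g$ is analytic for $|z|<1$. Suppose $|g(z)|=1$ for some $0<|z|<1$. Dividing \eqref{eq:quadratic} by $zg$ gives
\[
z^{-1}-z=a(g^{-1}-g)=2\mathrm i\kappa\quad\text{for some }\kappa\in[-1,1].
\]
Then $z=-\mathrm i\kappa\pm\sqrt{1-\kappa^2}$ has modulus one, a contradiction. Since $g(0)=0$, continuity gives $|g|<1$ throughout the disk.

\textbf{Near $z=1$.} For $|z-1|<1/4$, put $\tau=(z^{-1}-z)/(2|a|)$. By \eqref{eq:gap},
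\[
|\tau|\le\tfrac32|z-1|\,|1+z^{-1}|\le\tfrac72|z-1|<1.
\]
So $\tilde g=\sgn(a)(\sqrt{1+\tau^2}-\tau)$, with the principal square root, is analytic there, and it solves \eqref{eq:quadratic}. The two roots of \eqref{eq:quadratic} have product $-1$. For real $z\in(3/4,1)$ we have $\tau>0$, so $\tilde g$ is the only root of modulus less than one and equals $g$. By the identity theorem, $\tilde g=g$ on the intersection of the two disks, and $\tilde g$ continues $g$ to $\mathcal D$. Finally,
\[
|\tilde g-\sgn(a)|\le|\tau|+\frac{|\tau|^2}{|1+\sqrt{1+\tau^2}|}\le2|\tau|\le7|z-1|.\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}\label{app:filter}

\begin{proof}
Let $\zeta(w)=w/(2-w)=\sum_{m\ge1}2^{-m}w^m$ and $\bPsi(w)=\bPhi(\zeta(w))=\sum_m\bPsi_mw^m$.

\textbf{Expected output.} The coefficient of $w^m$ in $\zeta(w)^t$ is the probability that the $t$th success occurs at attempt $m$. If $B$ is the number of successes in $M$ attempts, it follows that
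\begin{equation}\label{eq:partial}
\sum_{m=0}^M\bPsi_m=\sum_{t=0}^M\Pr[B\ge t]\,\bPhi_t=\mathbb E[\mb Y_B]=\overline{\mb Y}_M.
\end{equation}

\textbf{Bound on a larger disk.} Let $\rho=\sqrt{1.01}$ and $|w|\le\rho$. If $\operatorname{Re}w<1$, then $|\zeta(w)|<1$, and Lemma \ref{lem:lattice} gives $\|\bPsi(w)\|\le1$. If $\operatorname{Re}w\ge1$, then $|w-1|^2\le\rho^2-1=1/100$, so
\[
|\zeta(w)-1|=\frac{2|w-1|}{|2-w|}\le\frac29<\frac14.
\]
In this case Lemmas \ref{lem:gradient} and \ref{lem:lattice} give $\|\bPsi(w)\|\le(1+14/9)^K\le e^K$. In both cases $\zeta(w)\in\mathcal D$. Thus $\bPsi$ is analytic in a neighborhood of the disk $|w|\le\rho$, and Cauchy's estimate yields $\|\bPsi_m\|\le e^K\rho^{-m}$.

Since $\bPsi(1)=\mb A_x$ and $\rho-1\ge\ln\rho\ge1/201$, equation \eqref{eq:partial} gives
\[
\|\mb A_x-\overline{\mb Y}_M\|\le\sum_{m>M}e^K\rho^{-m}=\frac{e^K\rho^{-M}}{\rho-1}\le201\,e^{K-M/201}.\qedhere
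\]
\end{proof}

\section{Proof of Theorem 2}\label{app:main}

\begin{proof}
Besides $\cH$ and $\cZ$, we use a stage register $k\in\{0,\ldots,K\}$, a site register $j\in\{0,\ldots,2N-1\}$, and one spare qubit. Call $\ket0\ket t\otimes\cH\otimes\ket0_{\cZ}$ \emph{slot} $t$. For $k\ge1$, call $\ket k\ket0\otimes\cH\otimes\ket0_{\cZ}$ \emph{port} $k$.

\textbf{Running the filter.} For $t=0,\ldots,2N-1$, step $t$ consists of two unitaries.
\begin{enumerate}[(1)]
\item \emph{Shift.} If $k\ge1$, apply $\mb S$. The component at the last site that has no partner is left in place by the exchange.
\item \emph{Routing.} Send slot $t$ to port $1$ through $\mb V_0$, port $k$ to port $k+1$ through $\mb V_k$ for $1\le k<K$, and port $K$ to slot $t$ through $\mb V_K$. Act as the identity on the orthogonal complement of these subspaces.
\end{enumerate}
The product $\mb W$ of all steps uses $4N$ noisy queries. Start from a state supported on the slots. Before step $t$, the stages $k\ge1$ occupy only sites $j\le t-1\le2N-2$, so the truncation has no effect and each stage obeys \eqref{eq:lattice}. Hence, if every slot initially holds $\psi/\sqrt{2N}$, then slot $t$ finally holds $\mb Y_t\psi/\sqrt{2N}$.

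\textbf{Taking the expectation.} Define a probability distribution on the slots by
\[
\pi_t=\frac1N\sum_{M=N}^{2N-1}\binom Mt2^{-M}.
\]
Since $\sum_{M\ge t}\binom Mt2^{-M}=2$, we have $\pi_t\le2/N$. Therefore $\ket v=\sqrt{N/2}\sum_t\pi_t\ket t$ has norm at most one. Let $\mb E_{\rm in}$ and $\mb E_{\rm out}$ be unitaries on the site register and the spare qubit that map $\ket0\ket0$ to
\[
\frac1{\sqrt{2N}}\sum_t\ket t\ket0
\qquad\text{and}\qquad
\ket v\ket0+\sqrt{1-\|v\|^2}\,\ket0\ket1,
\]
respectively. Put $\mb C=\mb E_{\rm out}^\dagger\mb W\mb E_{\rm in}$, and let $\bPi$ project all auxiliary registers onto zero. As an operator on $\cH$,
\[
\bPi\mb C\bPi=\tfrac12\mb B,\qquad
\mb B=\sum_t\pi_t\mb Y_t=\frac1N\sum_{M=N}^{2N-1}\overline{\mb Y}_M.
\]
Theorem \ref{thm:filter} and the choice of $N$ give $\|\mb B-\mb A_x\|\le\eta:=\epsilon^2/10$.

\textbf{Removing the factor $1/2$.} We use oblivious amplitude amplification \cite{BCCKS}. The circuit $\widetilde{\mb A}=-\mb C(\mb I-2\bPi)\mb C^\dagger(\mb I-2\bPi)\mb C$ makes $12N$ noisy queries. Expanding the product gives
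\[
\bPi\widetilde{\mb A}\bPi=\tfrac32\mb B-\tfrac12\mb B\mb B^\dagger\mb B.
\]
Since $\mb A_x$ is unitary, this operator is within $\frac32\eta+\frac12((1+\eta)^3-1)\le5\eta$ of $\mb A_x$. The inner product of the unit vectors $\widetilde{\mb A}(\psi\otimes\ket0)$ and $(\mb A_x\psi)\otimes\ket0$ thus has real part at least $1-5\eta$. Their squared distance is at most $10\eta=\epsilon^2$.
\end{proof}

\section{Proofs of Corollaries 1 and 2}\label{app:corollaries}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
\textbf{Upper bound.} The most frequent answer among $39$ runs of an $\epsilon$-error algorithm is wrong with probability at most
\[
(4\epsilon(1-\epsilon))^{39/2}\le4\epsilon(8/9)^{37/2}\le\epsilon/2.
\]
Defer the measurements of this algorithm and apply Theorem \ref{thm:main} with accuracy $\epsilon/4$. The error probability increases by at most $\epsilon/2$.

\textbf{Lower bound.} Let $\cZ$ be one qubit and let $\mb X$ be the bit flip. The noisy oracle $\mb U_i=\mb X^{x_i}$ can be implemented with one exact query, so $\widetilde Q_\epsilon(f)\ge Q_\epsilon(f)$.

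Next choose $x,x'$ with $f(x)\ne f(x')$. Where $x_i=x_i'$, let $\mb U_i=\mb X^{x_i}$. Elsewhere, let $\mb U_i$ be the plane rotation by $\theta$ followed by $\mb X^{x_i}$. This is a noisy oracle for $x$ when $\cos\theta\ge\sqrt{2/3}$, and for $x'$ when $\cos\theta=0$. For an algorithm with $T$ noisy queries, the probability of answering $f(x')$ is a trigonometric polynomial in $\theta$ of degree at most $2T$. Its even part is $P(\cos\theta)$ for a polynomial $P$ of degree at most $2T$. We have $|P|\le\epsilon$ on $[\sqrt{2/3},1]$ and $P(0)\ge2/3$.

The affine map from this interval onto $[-1,1]$ sends $0$ to a point of modulus less than $10$. A polynomial of degree $d$ that is bounded by one on $[-1,1]$ is bounded by $(2|y|)^d$ at every real $|y|\ge1$, by Chebyshev's extremal property. Hence $2/3\le\epsilon\,20^{2T}$, and $T=\Omega(L)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compose}]
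Pad the algorithms for the $f_i$ to exactly $T$ queries, using the dummy index. They form a noisy oracle for the string $(f_1,\ldots,f_n)$. By controlling their input-independent gates on $i$, we implement $\mb U$ or its inverse with $T$ queries. Now apply the upper bound of Corollary \ref{cor:tight} to $F$.
\end{proof}

\section{Proof of Theorem 3}\label{app:formula}

We use three published results.
\begin{enumerate}[(a)]
\item A function with a formula of size $s$ has $Q_{1/3}=O(\sqrt s)$ \cite{Reichardt}.
\item The acceptance probability of a $T$-query algorithm is a polynomial of degree at most $2T$ in the input bits \cite{BBCMW}.
\item There is a constant $c_0>0$ with the following property. A polynomial that takes values in $[0,1]$ on $\{0,1\}^n$ and is within $1/3$ of a read-once formula on $n$ variables has degree at least $c_0\sqrt n$ \cite{ABKRT}.
\end{enumerate}
Fact (c) also applies to any real polynomial $P$ within $1/4$ of the formula, by passing to $(4P+1)/6$. The decomposition below is a variant of those in \cite{IMZ,Tal}. The lower bound uses the standard method of tensoring dual witnesses.

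\begin{proof}
\textbf{Decomposition.} Fix a real number $\ell$ with $1\le\ell<s$. Call a node heavy if it has more than $\ell$ leaves below it, and light otherwise. The heavy nodes form a subtree containing the root. At most $s/\ell$ of them have no heavy child, since their subtrees are disjoint, and fewer have two heavy children. The remaining heavy nodes have one heavy child and one light side formula. They form at most $2s/\ell$ maximal paths, because each path ends directly above a different node of the first two kinds.

Cut each path greedily into segments whose side formulas have at most $\ell$ leaves in total. Two consecutive segments together have more than $\ell$ side leaves, so a path with $w$ side leaves has at most $2w/\ell+1$ segments. We now partition the leaves into blocks. The side leaves of each segment form one block. For each heavy node with no heavy child, the leaves of each of its two children form one block. Every block has at most $\ell$ leaves, and the number of blocks is
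\begin{equation}\label{eq:blocks}
q\le(2s/\ell+2s/\ell)+2s/\ell=6s/\ell.
\end{equation}

A gate with side formula $\varphi$ maps the value $y$ of its heavy child to $\varphi y$ or to $\varphi+(1-\varphi)y$. Hence the segment of block $j$ computes
\begin{equation}\label{eq:segment}
y\mapsto u_j+v_jy.
\end{equation}
Here $u_j$ is its value at $y=0$, which is constant or has a formula of size at most $\ell$. The function $v_j$ is the AND of its side formulas, some of them negated. After pushing negations down, $v_j$ is a formula with one leaf for each leaf of the block. For a block of the second type, let $v_j$ be the subformula itself and let $u_j=0$. The value of $f$ is determined by the $2q$ bits $u_j,v_j$.

\textbf{Upper bound.} If $L>s$, read all variables in the formula. Otherwise take $\ell=s/L$, so that $q\le6L$. By (a), each of the bits $u_j,v_j$ has $Q_{1/3}=O(\sqrt\ell)$. Any function of $2q$ bits can be computed with $2q$ exact queries. Corollary \ref{cor:compose} therefore gives
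\[
Q_\epsilon(f)=O\big((2q+L)\sqrt\ell\big)=O(\sqrt{sL}).
\]

\textbf{Lower bound.} Let $f$ be read-once, so that $s=n$. For $L\le12$, the claim follows from (b) and (c). Since $Q_\epsilon(f)$ is nondecreasing in $L$, it remains to treat $12<L\le12n$. Take $\ell=12n/L$, so that $q\le L/2$.

The blocks now have disjoint sets of variables, and $v_j$ is read-once on the $n_j\le\ell$ variables of block $j$. Let $d_j$ be the least degree of a polynomial within $1/4$ of $v_j$. By (c), $d_j\ge c_0\sqrt{n_j}>0$. By linear programming duality, there is a real function $\mu_j$ on $\{0,1\}^{n_j}$ such that $\|\mu_j\|_1=1$, $\langle\mu_j,v_j\rangle>1/4$, and $\mu_j$ is orthogonal to all polynomials of degree less than $d_j$. The product $\mu=\mu_1\otimes\cdots\otimes\mu_q$ has $\|\mu\|_1=1$. It is orthogonal to every monomial of degree less than $\sum_jd_j$, since such a monomial has degree less than $d_j$ in some block $j$.

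Expand $f$ from the root, using $f'f''$ for an AND gate, $f'+f''-f'f''$ for an OR gate, and \eqref{eq:segment} for a segment. Each of $f'$, $f''$, and $y$ involves at least one block. By induction, $f$ equals $\pm\prod_jv_j$ plus terms that each ignore some block. Those terms are orthogonal to $\mu$, because every $\mu_j$ sums to zero. Therefore
\[
|\langle\mu,f\rangle|=\prod_j\langle\mu_j,v_j\rangle>4^{-q}\ge\epsilon.
\]
Let $P$ be the acceptance polynomial of a $T$-query algorithm with error $\epsilon$. Then $|\langle\mu,f-P\rangle|\le\epsilon$, so $\langle\mu,P\rangle\ne0$. By (b),
\[
2T\ge\sum_jd_j\ge c_0\sum_j\frac{n_j}{\sqrt\ell}=c_0\sqrt{nL/12}.\qedhere
\]
\end{proof}

\section{Proof of Theorem 4}\label{app:disj}

\begin{proof}
\textbf{The algorithm to be simulated.} Defer all measurements, and pad the $K$ protocols so that each passes one qubit back and forth the same $O(c)$ number of times and leaves its answer in Alice's first qubit. For fixed inputs, they are unitaries on $\cZ=\cZ_A\otimes\cZ_B$ and form a noisy oracle for the $K$ values.

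Consider the exact algorithm that reads bit $k$ at call $k$, viewing $\operatorname{span}\{\ket0,\ket k\}$ as a qubit. Its unitary $\mb V_0$ is a Hadamard gate on $\operatorname{span}\{\ket0,\ket1\}$. For $k\ge1$, the unitary $\mb V_k$ applies a Hadamard gate to the current qubit, swaps it with the $k$th work qubit, applies a Hadamard gate again, and relabels $k$ as $k+1$ (as $1$ if $k=K$). Apply Theorem \ref{thm:main} with accuracy $\epsilon/2$. Every operation in \ref{app:main} preserves the subspace in which the index lies in $\{0,k\}$ at stage $k\ge1$ and in $\{0,1\}$ at stage $0$.

\textbf{Distributed implementation.} Bob holds $\cZ_B$ and a copy, in the computational basis, of the stage register. Alice holds all other registers. By \emph{lending} a bit we mean computing it coherently, sending it, receiving it back, and uncomputing it. This costs two qubits and is valid whenever the intervening operation preserves the bit.
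\begin{enumerate}[(1)]
\item To apply $\mb U$ or its inverse, Alice lends the bit that tells whether the index is zero. Bob then knows the index from the stage. They run the selected protocol, forwards or backwards, with $O(c)$ qubits.
\item The exchange of sites and the reflection $\mb I-2\bPi$ depend on $\cZ_B$ only through the bit that tells whether it is in state $\ket0$. Bob lends this bit, and Alice applies the operation.
\item Routing at step $t$ preserves the sum of slot $t$ and the ports. It increments the stage modulo $K+1$ on that subspace and is the identity elsewhere. Bob lends the bit from (2). Alice computes the indicator of the subspace, routes her registers, and lends the indicator to Bob, who uses it to increment his copy of the stage.
\end{enumerate}
The remaining gates are local to Alice, and inverses are obtained by running these procedures backwards. The total communication is $O((K+L)c)$.

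\textbf{Disjointness.} If $L>n$, Bob sends his input. Otherwise, split the coordinates into $K=\lceil L\rceil$ blocks of size $O(n/L)$. Disjointness on $m$ coordinates has a protocol with error $1/3$, $O(\sqrt m)$ qubits, and no prior entanglement \cite{AA}. Deciding all blocks therefore costs $O(L\sqrt{n/L})=O(\sqrt{nL})$.

For the lower bound, let $m=\lfloor n/4\rfloor$ and $\epsilon<1/3$. Let $d$ be the least degree of a polynomial within $3\epsilon$ of the $\pm1$-valued OR on $m$ bits. The pattern matrix theorem \cite{Pattern} shows that every $\epsilon$-error protocol for disjointness on $4m$ coordinates uses at least $d/4-\frac12\log_2(3/\epsilon)$ qubits. Moreover, $d=\Omega(\sqrt{mL})$ for $L_0\le L\le m$, where $L_0$ is a constant \cite{BCWZ}. This gives $\Omega(\sqrt{nL})$ for $L_0\le L\le c_1n$ and a small constant $c_1>0$. Larger $L$ is covered by monotonicity, and smaller $L$ by the bound $\Omega(\sqrt n)$ for error $1/3$ \cite{Razborov}.
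\end{proof}

\end{document}
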